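# On the Cox–Freedman Phenomenon for Two-Sided Credible Intervals and Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the Gaussian sequence model, or independent sampling from densities bounded away from 0 and ∞. Take any prior, any real functional with a continuous prior distribution, and any rule for choosing credible intervals. We compare the frequentist error probability of the interval with its nominal value $\alpha$, letting $n\to\infty$ and then $\alpha\to0$.

Suppose the best rate for estimating the functional under the prior is exactly $n^{-r}$, up to a slowly varying factor, with $r<1/2$. Then, for almost every parameter drawn from the prior, the ratio of the two probabilities is bounded neither above nor away from 0. If it is known only that every estimator is slower than $n^{-r}$, the ratio still drops below $(\log 1/\alpha)^{-a}$ for each $a<1-2r$, and its upper limit is at least $1/(2r)$. For the underlying bound in prior probability, the exponent $1-2r$ is sharp. The results concern a range of levels. They do not settle what happens at one fixed level.

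## 1. Introduction

In a smooth parametric model, the Bernstein–von Mises theorem lets a credible interval serve as a confidence interval: at every level, the frequentist error probability converges to the nominal one. Cox (1993) and Freedman (1999) showed by example that the corresponding statement can fail in infinite dimensions, even for almost all parameters drawn from the prior. Their priors are Gaussian, and the failure is found by computing the bias and variance of a linear estimator.

One may hope that a better prior would remove the difficulty, or a better way of cutting an interval out of the posterior. Failing that, one may hope to get the error probabilities right to within constant factors. We show that these hopes fail, in the two models below, for real functionals that can only be estimated at rates polynomially slower than $1/\sqrt n$.

The observations $X_1,X_2,\dots$ are independent with common law $P_\theta$.

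**(1a)** *The Gaussian sequence model.* Here $\theta=\beta\in\ell_2$ and $X_j=\beta+\epsilon_j$, the coordinates of $\epsilon_j$ being independent N(0,1). The sample mean $Y$ is the data vector in Freedman (1999).

**(1b)** *Bounded densities.* The parameter and sample spaces are standard Borel, and $\theta\mapsto P_\theta$ is one-to-one. Relative to a fixed probability, $P_\theta$ has a density $p_\theta$, jointly measurable, which is bounded away from 0 and ∞. The bounds may depend on $\theta$.

The prior $\Pi$ is arbitrary and does not depend on $n$. Write $P$ for the joint law of the parameter and the data, and $\mathcal F_n=\sigma(X_1,\dots,X_n)$. The functional and the intervals are subject only to the following condition.

**(2)** The functional $\psi=\psi(\theta)$ is real and measurable, with a continuous prior distribution. For each $n$ and $\alpha$, $I_n(\alpha)$ is an $\mathcal F_n$-measurable interval with posterior probability $1-\alpha$.

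The intervals may be equal-tailed, shortest, centered at an estimate, or chosen in any other way. They need not be nested, and half-lines are allowed. For $k=1,2,\dots$, put
$$R_n(k,\theta)=e^{k}\,P_\theta\{\psi(\theta)\notin I_n(e^{-k})\}.$$
This is the actual error probability divided by the nominal one. A Bernstein–von Mises theorem would make it converge to 1. On average, it does.

**Proposition 1.** *For the Bayesian. Assume (1–2). Then $\int R_n(k,\cdot)\,d\Pi=1$, and $\int_A R_n(k,\cdot)\,d\Pi\to\Pi(A)$ for every measurable $A$.*

*Proof.* Given the data, the interval misses with probability $e^{-k}$. The parameter is almost surely a function of $X_1,X_2,\dots$ (Doob, 1949), so $\Pi(A|\mathcal F_n)\to1_A$ in $L_1(P)$. Hence $P\{\text{miss},\ \theta\in A\}=e^{-k}\Pi(A)+o(1)$. QED

To describe rates, let
$$c_n(\delta)=\sup_T P\{|T-\psi|\le\delta\},$$
the supremum being over all estimators based on $n$ observations. Our first condition says that $\rho_n$ is the exact rate under the prior.

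**(3)** There are $\rho_n>0$ and $0\le r<1/2$ with $\rho_{\lfloor tn\rfloor}/\rho_n\to t^{-r}$ for all $t>0$, such that

(a) $(T_n-\psi)/\rho_n$ is tight under $P$, for some estimators $T_n$;

(b) $\lim_{\delta\to0}\limsup_n c_n(\delta\rho_n)=0$.

**Theorem 1.** *For the frequentist. Assume (1)–(3). For every $\eta>0$,*
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \frac1K\sum_{k=1}^K\Pi\{R_n(k,\cdot)>\eta\}=0 .$$

Thus, at most small levels, nearly all of the Bayesian's error probability is contributed by a set of parameters with small prior mass. By Proposition 1, that set must move around as $n$ changes.

**Corollary 1.** *Assume (1)–(3), and fix $0<\eta<\Lambda<\infty$. The fraction of $k\le K$ for which*
$$\liminf_n R_n(k,\theta)\le\eta\quad\text{and}\quad\limsup_nR_n(k,\theta)>\Lambda$$
*tends to 1 in prior probability as $K\to\infty$. In particular, for almost all $\theta$ drawn from the prior,*
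$$\liminf_k\,\liminf_n R_n(k,\theta)=0,\qquad \limsup_k\,\limsup_nR_n(k,\theta)=\infty .$$

For many priors, hierarchical ones among them, an exact rate is hard to find but a lower bound is easy. The next theorem needs only the lower bound, and only on part of the parameter space.

**(4)** $0<r<1/2$, $\Pi(A)>0$, and $\sup_TP\{|T-\psi|\le n^{-r},\ \theta\in A\}\to0$, the supremum being as before.

**Theorem 2.** *For the frequentist. Assume (1), (2) and (4). For $0<a<1$,*
$$\limsup_{K\to\infty}\ \limsup_{I\to\infty}\ \frac1{IK}\sum_{i=1}^I\sum_{k=1}^K\Pi\{R_{2^i}(k,\cdot)>K^{-a}\mid A\}\le\frac{2r}{1-a}. \tag{5}$$

**Corollary 2.** *Assume (1), (2) and (4). For almost all $\theta\in A$,*

(a) $\liminf_k\ k^a\liminf_nR_n(k,\theta)=0$ *for every $a<1-2r$;*

(b) $\limsup_k\ \limsup_nR_n(k,\theta)\ge1/(2r)$.

The bound (5) is informative when $a<1-2r$. That range cannot be enlarged.

**Theorem 3.** *Let $0<r<1/2$ and $a>1-2r$. In model (1a), there are a prior and a functional satisfying (2) and (4), with $A$ the whole space, such that the equal-tailed intervals obey*
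$$\lim_{k\to\infty}\liminf_{n\to\infty}\Pi\{R_n(k,\cdot)>k^{-a}\}=1 .$$

**Remarks.**

(i) Nothing is assumed about the shape of the posterior. It may be skewed, multimodal or singular, and it need not have moments.

(ii) Under (3), dividing the nominal error probabilities by a constant, however large, does not produce confidence intervals at all levels. Under (4), the intervals cannot even be conservative at all levels, on any subset of $A$ with positive prior mass.

(iii) Here is the idea of the proof. An event of probability $e^{-k}$ for a sample of size $n$ is hardly affected by the first $n/k$ observations. Its probability can also be estimated from about $kn$ observations. If $R_n(k,\theta)$ is not small, these two facts confine $\psi(\theta)$ to one of about $k$ nearly disjoint bands. Multiplying the sample size by $k^2$ then divides the uncertainty by $k$, which is the parametric rate.

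For Gaussian priors, coverage has been studied further by Leahu (2011) and, for linear functionals, by Knapik, van der Vaart and van Zanten (2011). Bernstein–von Mises theorems at the parametric rate are proved by Castillo and Nickl (2013), Castillo and Rousseau (2015), and Rosa (2026). At slower rates, Szabó, van der Vaart and van Zanten (2015) and Rousseau and Szabó (2020) obtain coverage for particular priors, by enlarging the radius and restricting the parameter. Ritov, Bickel, Gamst and Kleijn (2014) and Ritov (2025) show that Bayes bias can harm the estimation of functionals for broad classes of priors.

There are also frequentist obstructions at slow rates: see Liu and Brown (1993), Low (1997) and Pfanzagl (2000). These require good behavior throughout a neighborhood of the parameter. Here the prior may live on an arbitrarily thin set, and no uniformity is required.

Section 2 proves Theorems 1 and 2 and their corollaries. Section 3 checks the conditions for priors given by stochastic processes. Section 4 proves Theorem 3 and indicates the limits of the results.

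## 2. Complements and details

Let $F_n$ be the posterior distribution function of $\psi$. The posterior is absolutely continuous with respect to the prior, so $F_n$ is continuous. Under $P$, therefore, $U_n=F_n(\psi)$ is uniform on $[0,1]$ and independent of $\mathcal F_n$.

If $\psi$ lies outside an interval of posterior probability $1-\alpha$, then $U_n\le\alpha$ or $U_n\ge1-\alpha$. Hence
$$R_n(k,\theta)\le R^*_n(k,\theta)=e^kP_\theta\{\min(U_n,1-U_n)\le e^{-k}\}. \tag{6}$$
We prove Theorems 1 and 2 for $R_n^*$. Until further notice, $A$ is the whole space, and in model (1b) we suppose that
$$1/B\le p_\theta\le B\quad\text{for all }\theta. \tag{7}$$
Both restrictions are removed at the end of the section.

Fix integers $n\ge b\ge2$, and let $m=\lfloor n/b\rfloor$ and $N=bn$. For $m<j\le n$, form a block consisting of $X_j$ and $b-1$ of the observations $X_{n+1},\dots,X_N$, the blocks being disjoint. Let $\mathcal G$ be generated by $X_1,\dots,X_m$ together with

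- the sum of each block, in model (1a);
- the unordered contents of each block, in model (1b).

Then $\mathcal F_m\subset\mathcal G\subset\mathcal F_N$. By sufficiency, the conditional law of $(X_1,\dots,X_n)$ given $\theta$ and $\mathcal G$ does not involve $\theta$. Call this law $\kappa$.

**Lemma 1.** *Let $g$ be a symmetric function of $X_1,\dots,X_n$ with $0<g\le1$. In model (1a), suppose $g$ depends only on the sum, and put $C_0=2$. In model (1b), suppose that changing one observation changes $g$ by a factor at most $D$, and put $C_0=1+2D$. With $\mu=E_\theta\, g$,*
$$E_\theta\Big|\frac{E_\theta(g|\mathcal G)}{\mu}-1\Big|\le\Big(\frac{2C_0}{b}\log\frac1\mu\Big)^{1/2}.$$

*Proof.* Let $Q$ have density $g/\mu$ relative to $P_\theta^N$. Its relative entropy is at most $\log(1/\mu)$, and its density on $\mathcal G$ is $E_\theta(g|\mathcal G)/\mu$. By Pinsker's inequality, it is enough to show that the relative entropy on $\mathcal G$ is at most $(C_0/b)\log(1/\mu)$.

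*Model (1a).* The standardized sum of the first $n$ observations is $sZ'+\sqrt{1-s^2}Z''$. Here $Z'$ and $Z''$ are standard Gaussian sequences, $Z'$ is $\mathcal G$-measurable, $Z''$ is independent of $\mathcal G$, and
$$s^2=\frac{m+(n-m)/b}{n}\le\frac2b .$$
So $E_\theta(g|\mathcal G)$ comes from $g$ by the Ornstein–Uhlenbeck operator with correlation $s$. That operator shrinks relative entropy by the factor $s^2$. This is the logarithmic Sobolev inequality of Gross (1975); see Bakry, Gentil and Ledoux (2014, Section 5.2).

*Model (1b).* Let $q_j$ be the conditional density under $Q$ of $X_j$ given $X_1,\dots,X_{j-1}$, relative to $P_\theta$. Then $q_j\le D$. Put $d_j=E_Q\int q_j\log q_j\,dP_\theta$, so that $\sum_{j\le n}d_j\le\log(1/\mu)$.

By symmetry and convexity, $d_j$ is nondecreasing in $j\le n$, as in Han (1978). The first $m$ observations therefore contribute at most $b^{-1}\log(1/\mu)$.

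Now take $j>m$, and condition on $X_1,\dots,X_{j-1}$ and on the earlier blocks. The unordered $j$th block has density $b^{-1}\sum q_j(X_i)$, the sum being over the block. Relative entropy is bounded by the $\chi^2$ distance, which here is
$$\frac1b\int(q_j-1)^2dP_\theta\le\frac{2D}b\int q_j\log q_j\,dP_\theta .$$
The inequality holds because $q\log q-q+1\ge(q-1)^2/(2\max(1,q))$.

Under $P_\theta$ the blocks are independent. By convexity, conditioning only on $X_1,\dots,X_m$ and the earlier unordered blocks can only reduce the expected relative entropy. The chain rule completes the proof. QED

The next lemma is the main step. It holds at every sample size, and makes no assumption about rates.

**Lemma 2.** *Let $0<\epsilon<1$. There is a constant $c\ge2$, depending only on $\epsilon$ and on the $B$ in (7), with the following property. Suppose $e^{-K}\le\eta\le1$ and $n\ge b\ge cK$. Then there are $\mathcal F_N$-measurable sets $S_1,\dots,S_K$, each a union of at most two intervals, such that*

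(a) $P\{R_n^*(k,\theta)>\eta\text{ and }\psi\notin S_k\}\le6\epsilon$ *for each $k\le K$;*

(b) *for every real $x$, almost surely,*
$$\frac1K\sum_{k=1}^KP\{x\in S_k|\mathcal F_m\}\le\lambda,\qquad\text{where}\quad\lambda=\frac{c\log(e/\eta)}{\eta K}.$$

*Proof.* We construct an interval $J_k$ for the left tail. The same construction applied to $-\psi$ gives an interval for the right tail, and $S_k$ is the union of the two.

Put $\alpha=e^{-k}$, $\tau=\eta/8$ and $L=1/(\tau\epsilon)$. Let $\gamma(u)=\min(1,\alpha^2/u^2)$, with $\gamma(0)=1$, and define
$$G(x)=\int\gamma(F_n(x))\,d\kappa,\qquad H(x)=\kappa\{F_n(x)\le\alpha/L\}.$$
These functions are $\mathcal G$-measurable and nonincreasing in $x$. So
$$J_k^0=\{x:\ G(x)\ge2\tau\alpha,\ \ H(x)\le\tau\alpha\}$$
is an interval. Let $J_k=J_k^0$ if $P\{\psi\in J_k^0|\mathcal G\}\ge\epsilon$. Otherwise, let $J_k$ be empty.

*Claim (a).* If $R_n^*(k,\theta)>\eta$, one of the two tails has $P_\theta$-probability above $\eta\alpha/2$. Suppose it is the left one, and let $g=\gamma(U_n)$. Then $\mu=E_\theta g>4\tau\alpha$, and $\log(1/\mu)\le3K$.

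In model (1a), $g$ depends only on the sum. Under (7), changing one observation changes any posterior probability by a factor at most $B^4$, so Lemma 1 applies with $D=B^8$. Since $G(\psi)=E_\theta(g|\mathcal G)$,
$$P_\theta\{G(\psi)<2\tau\alpha\}\le2\Big(\frac{6C_0K}{b}\Big)^{1/2}\le\epsilon,$$
provided $c\ge24C_0/\epsilon^2$.

Next, $E\,H(\psi)=P\{U_n\le\alpha/L\}=\alpha/L$. By Markov's inequality, $P\{H(\psi)>\tau\alpha\}\le\epsilon$. Finally, $P\{\psi\in J_k^0\setminus J_k\}\le\epsilon$. Each tail therefore contributes at most $3\epsilon$.

*Claim (b).* Fix $x$, write $v=F_n(x)$, and let
$$W_k=\min\{\gamma(v),\gamma(U_n)\}\,1\{v>\alpha/L\}.$$
We bound $W_k$ from below given $\theta$ and $\mathcal G$, and from above given $\mathcal F_n$.

By monotonicity,
$$E(W_k|\theta,\mathcal G)\ge G(\max(x,\psi))-H(\min(x,\psi)).$$
The right side is at least $\tau\alpha$ when $x$ and $\psi$ both lie in $J_k$. If $J_k$ is not empty, it contains $\psi$ with conditional probability at least $\epsilon$ given $\mathcal G$. Thus
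$$\epsilon\tau\alpha\,P\{x\in J_k|\mathcal F_m\}\le E(W_k|\mathcal F_m). \tag{8}$$

On the other hand, $v$ is $\mathcal F_n$-measurable, and $U_n$ is uniform given $\mathcal F_n$. Integration gives
$$E(W_k|\mathcal F_n)\le2\alpha\min(1,\alpha/v)\,1\{v>\alpha/L\}. \tag{9}$$

For any $v$, at most $1+\log L$ of the numbers $e^{-k}$ lie in $[v,Lv)$. Those below $v$ sum to less than $2v$. Divide (8) and (9) by $\alpha=e^{-k}$ and sum over $k$, to get
$$\sum_{k=1}^KP\{x\in J_k|\mathcal F_m\}\le\frac{2(3+\log L)}{\epsilon\tau}.$$
Adding the two tails proves (b), if $c$ is large enough. QED

**Proof of Theorem 1.** Fix $\epsilon>0$ and $\eta\le1$. Take $K$ large and $b=\lceil cK\rceil$. By (3a), there is a constant $C$ such that
$$V=[T_m-C\rho_m,\ T_m+C\rho_m]$$
contains $\psi$ with probability at least $1-\epsilon$, for all large $m$.

The interval $V$ is $\mathcal F_m$-measurable. Choose $k$ at random from $1,\dots,K$, and integrate Lemma 2(b) over $x\in V$. The expected Lebesgue measure of $S_k\cap V$ is at most $2C\rho_m\lambda$. Except with probability $\epsilon$, then, $S_k\cap V$ consists of at most two intervals, each of length at most
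$$\ell_n=2C\rho_m\lambda/\epsilon .$$
Their midpoints are estimators based on $N$ observations. By Lemma 2(a),
$$\frac1K\sum_{k=1}^K\Pi\{R_n^*(k,\cdot)>\eta\}\le8\epsilon+2c_N(\ell_n).$$

As $n\to\infty$, the ratio $\ell_n/\rho_N$ tends to $2C\lambda b^{2r}/\epsilon$. This limit is $O(K^{2r-1})$, which tends to 0 as $K\to\infty$. Use (3b), and let $\epsilon\to0$. QED

**Proof of Theorem 2.** Fix $\epsilon>0$ and $\phi>2r/(1-a)$. Take $\eta=K^{-a}$, and let $b=2^q$ with $cK\le b<2cK$. Then $\lambda=K^{-(1-a)+o(1)}$. So for all large $K$,
$$\lambda<1\qquad\text{and}\qquad 2\lambda^{\phi}\le\tfrac12\,b^{-2r}. \tag{10}$$

Fix $i_0\in\{1,\dots,2q\}$, and apply Lemma 2 at the sample sizes $n_j=2^{i_0}b^{2j}$, for $j=1,\dots,M$. The steps fit together, because $bn_j=n_{j+1}/b$. At step $j$, choose $k_j$ at random from $1,\dots,K$, independently of everything else. Let $S^{(j)}$ be the corresponding set, and put
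$$Z(x)=\#\{j\le M:\ x\in S^{(j)}\}.$$
All the sets are determined by the $k_j$ and the first $N^*=bn_M\le b^{2M+3}$ observations.

Given the earlier steps, a fixed $x$ belongs to $S^{(j)}$ with probability at most $\lambda$. Summing over the possible sets of indices,
$$P\{Z(x)\ge\phi M\}\le2^M\lambda^{\phi M}.$$
Fix $C>0$, and let $\Delta=\{x\in[-C,C]:Z(x)\ge\phi M\}$. By (10), the expected Lebesgue measure of $\Delta$ is at most $2C\,2^{-M}b^{-2rM}$. So, with probability tending to 1 as $M\to\infty$, that measure is at most $(N^*)^{-r}$.

Consider the connected components of $\Delta$ on which $Z$ reaches $(\phi+\epsilon)M$. Between any two of them, $Z$ falls by more than $\epsilon M$. But $Z$ is a sum of at most $2M$ indicators of intervals, so its total fall is at most $2M$. Hence there are at most $1+2/\epsilon$ such components.

Use their midpoints as estimators, conditioning on the $k_j$. By (4),
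$$P\{|\psi|\le C,\ Z(\psi)\ge(\phi+\epsilon)M\}\le(1+2/\epsilon)\,c_{N^*}\big((N^*)^{-r}\big)+o(1)\to0 .$$
Since $C$ is arbitrary, $\limsup_M E\,Z(\psi)/M\le\phi+\epsilon$. By Lemma 2(a),
$$\limsup_{M\to\infty}\frac1{MK}\sum_{j=1}^M\sum_{k=1}^K\Pi\{R^*_{n_j}(k,\cdot)>K^{-a}\}\le\phi+7\epsilon .$$
Average over $i_0$. Then let $K\to\infty$, $\epsilon\to0$ and $\phi\downarrow2r/(1-a)$. QED

**Removing the restrictions.** Let $\Pi'=\Pi(\cdot|A')$, where $A'$ has positive prior mass. Use primes for quantities computed from $\Pi'$. Then
$$\sup_x|F_n(x)-F_n'(x)|\le1-\Pi(A'|\mathcal F_n),$$
which tends to 0 almost surely when $\theta\in A'$. For each $k\ge2$, it follows that
$$R_n^*(k,\theta)\le e\,R_n^{*\prime}(k-1,\theta)+o(1)\quad\text{in }\Pi'\text{-probability}. \tag{11}$$

Condition (3) passes from $\Pi$ to $\Pi'$. So does (4), if $A'\subset A$. In model (1a), take $A'=A$. In model (1b), take for $A'$ the part of $A$ on which (7) holds. Apply the foregoing proofs to $\Pi'$, with $\eta/3$ for $\eta$ in Theorem 1 and a slightly larger $a$ in Theorem 2. By (11), the conclusions hold for the original posterior, with $\theta$ restricted to $A'$. In model (1b), let $B\to\infty$. Theorems 1 and 2 are now proved in full.

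**Proof of Corollary 1.** By Fatou's lemma,
$$\Pi\{\liminf_nR_n(k,\cdot)>\eta\}\le\liminf_n\Pi\{R_n(k,\cdot)>\eta\}.$$
The average of these numbers over $k\le K$ tends to 0, by Theorem 1.

Next, let $A_k=\{\limsup_nR_n(k,\cdot)\le\Lambda\}$. For any $\delta>0$,
$$R_n\le\delta+\Lambda\,1\{R_n>\delta\}+(R_n-\Lambda)^+ . \tag{12}$$
The last term is bounded by $e^k$, and tends to 0 on $A_k$. Integrate over $A_k$ and use Proposition 1, to get
$$\Pi(A_k)\le\delta+\Lambda\liminf_n\Pi\{R_n(k,\cdot)>\delta\}.$$
Average over $k\le K$, and let $K\to\infty$ and then $\delta\to0$. This proves the first assertion. For the second, pass to a subsequence of $K$'s along which the convergence is almost sure, and let $\eta\to0$ and $\Lambda\to\infty$. QED

**Proof of Corollary 2.** Condition (4), and hence (5), holds for every subset of $A$ with positive prior mass.

Suppose (a) fails with positive probability. Then there are such a subset $A'$, and constants $\delta>0$, $k_0$ and $0<a<1-2r$, with $\liminf_nR_n(k,\cdot)\ge\delta k^{-a}$ on $A'$ for all $k\ge k_0$. Choose $a'$ between $a$ and $1-2r$. By Fatou's lemma, the left side of (5), formed with $A'$ and $a'$, equals 1. The right side is less than 1, a contradiction.

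Suppose (b) fails with positive probability. Then there are $A'$, $k_0$ and $\Lambda<1/(2r)$ with $\limsup_nR_n(k,\cdot)\le\Lambda$ on $A'$ for all $k\ge k_0$. Integrate (12) over $A'$, with $\delta=K^{-a}$, and average as in (5). Proposition 1 gives $1\le2r\Lambda/(1-a)$ for every $a\in(0,1)$. This is false for small $a$. QED

## 3. Stochastic processes

We begin with series priors in model (1a). Let
$$\beta_i=i^{-s-1/2}\xi_i,\qquad\psi=\sum_ia_i\beta_i . \tag{13}$$
Here $s>0$, and the $\xi_i$ are independent and identically distributed, with mean 0 and finite positive variance. Suppose that, for some $q\in(-1/2,s)$,
$$a_i=O(i^q)\qquad\text{and}\qquad\liminf_{D\to\infty}D^{-2q-1}\sum_{D<i\le2D}a_i^2>0 . \tag{14}$$
With $a_i=\cos(\pi it)$ and $q=0$, the functional is the value at $t$ of a random cosine series.

**Theorem 4.** *Assume (1a), (13) and (14). Then $\psi$ has a continuous prior distribution, and (3) holds with $\rho_n=n^{-r}$ and $r=(s-q)/(2s+1)$.*

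So Theorem 1 and Corollary 1 apply whether the coefficients are Gaussian, Laplace, uniform or two-valued.

*Proof.* Let $D=n^{1/(2s+1)}$, so $\rho_n=D^{q-s}$. The estimator $\sum_{i\le D}a_iY_i$ has mean squared error $O(D^{2q+1}/n+D^{2q-2s})=O(\rho_n^2)$. This proves (3a).

For (3b), write $Q(V,l)=\sup_x\Pr\{x\le V\le x+l\}$. We use the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2). For independent $V_i$ and $0<l\le L$, it says that
$$Q\Big(\sum V_i,L\Big)\le C\,\frac Ll\Big[\sum\big(1-Q(V_i,l)\big)\Big]^{-1/2},$$
where $C$ is an absolute constant.

Given the data, the $\xi_i$ are independent. For $i>D$, the data reveal $\xi_i$ with normal noise of variance at least 1. Since $\xi_i$ is not constant, there is a $c>0$ such that no estimator comes within $c$ of $\xi_i$ with probability above $1-c$. The posterior concentrations $Q(\xi_i,c)$ therefore have means at most $1-c$. They are independent across $i$.

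By (14), a positive fraction of the $i\in(D,2D]$ have $|a_i|$ of order $D^q$. Apply the inequality to the terms $a_i\beta_i$ with these indices, under the posterior. Take $l$ to be a small multiple of $D^{q-s-1/2}$, and $L=2\delta\rho_n$. With probability tending to 1, the bracket is at least a constant times $D$. Adding the remaining independent terms cannot increase the concentration. So $\limsup_nc_n(\delta\rho_n)=O(\delta)$, which proves (3b) and rules out atoms. QED

**Hierarchical priors.** Give $s$ any prior on $(\max(q,0),\infty)$. By the strong law, $s$ is almost surely a function of $\beta$. The lower bound just proved holds even for a statistician who is told $s$. Hence (4) holds on $A=\{s\le s_0\}$, when this set has positive mass, for each $r<1/2$ above $(s_0-q)/(2s_0+1)$. Corollary 2 therefore applies at almost every $\beta$, with the exponent belonging to its own smoothness.

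**A density.** For an example of (1b), let $W$ be Brownian motion on $[0,1]$, and let $p_W=e^W/\int e^W$. Take $\psi=p_W(t_0)$ with $0<t_0<1$. Then (4) holds on the whole space for $1/4<r<1/2$, and in particular $\psi$ has no atoms.

To see this, let $h=n^{-1/2}$. Let $g_n$ be the tent function at $t_0$ with half-width $h$ and height $\sqrt h$. Both $\int(g_n')^2$ and $n\int g_n^2$ are bounded. So the laws of $(W-ug_n,X_1,\dots,X_n)$ are contiguous to the law with $u=0$, uniformly in $0\le u\le1$.

Suppose $P\{|T_n-\psi(W)|\le n^{-r}\}$ stays away from 0 along a subsequence. By contiguity, the events
$$\{|T_n-\psi(W+ug_n)|\le n^{-r}\}$$
then have probabilities bounded below along that subsequence, uniformly in $u$. But $\psi(W+ug_n)=\psi(W)\{1+u\sqrt h+o(\sqrt h)\}$. The events for distinct $u$ are therefore asymptotically disjoint, a contradiction.

## 4. Limits of the results

**Proof of Theorem 3.** Only the first coordinate of the parameter will be nonzero; call it $\beta$. Its digits in base $v\ge3$ are independent. The digit 1 has probability $w+(1-w)/v$, and every other digit has probability $(1-w)/v$. Let $\mu$ be the law of $\beta$, and put $\psi=\mu[0,\beta]$, which is uniform on $[0,1]$.

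Let $d$ be the entropy of one digit divided by $\log v$, and let $d'=1-\log(1-w)/\log v$. As $v\to\infty$, we have $d\to1-w$ and $d'\to1$. Choose $w$ with $1-2r<w<\min(a,1)$. Then choose $v$ large and $\delta>0$ small, so that
$$d<2r\qquad\text{and}\qquad(1+d'+\delta)/2-d<a. \tag{15}$$

Write $\mu(x,h)=\mu[x-h,x+h]$. The digits 0 and $v-1$ are equally likely, so adjacent $v$-adic intervals of equal length have comparable masses. Thus $\mu(x,h)$ is comparable to the mass of a $v$-adic interval containing $x$, of length about $h$. It follows that
$$\mu(x,h)\ge C^{-1}(h/h')^{d'}\mu(x,h')\qquad\text{for }x\in[0,1],\ \ 0<h\le h'. \tag{16}$$
Here and below, $C$ denotes various constants depending on $v$ and $w$.

By the law of large numbers for the digits, $\mu(\beta,h)=h^{d+o(1)}$ in probability as $h\to0$. Likewise,
$$\mu(\beta,h/z)/\mu(\beta,hz)=z^{-2d+o(1)} \tag{17}$$
in probability as $z\to\infty$, uniformly in $h\le1/z$.

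Now let $h=n^{-1/2}$, and write the sample mean as $Y=\beta+hZ$. An interval of $\psi$-values of length $2n^{-r}$ has posterior mass at most
$$2n^{-r}e^{(|Z|+1)^2/2}/\mu(\beta,h).$$
This tends to 0 in probability, because $d<2r$. So (4) holds.

Next, take $Y=\beta+hz\le1$ with $z\ge1$. By (16),
$$\int_{x\le\beta}e^{-(Y-x)^2/2h^2}d\mu(x)\le e^{-z^2/2}\sum_{j\ge0}e^{-j}\mu\big(\beta,(j+1)h/z\big)\le Ce^{-z^2/2}\mu(\beta,h/z),$$
while
$$\int e^{-(Y-x)^2/2h^2}d\mu(x)\ge e^{-1/2}\mu(Y,h)\ge C^{-1}z^{-d'}\mu(\beta,hz).$$
By (17), the quotient $U_n$ is at most $e^{-z^2/2}z^{d'-2d+\delta}$. This holds for a set of $\beta$'s whose prior probability tends to 1 as $n\to\infty$ and then $z\to\infty$.

Choose $z$ large so that the last bound equals $e^{-k}/2$. Then $z^2/(2k)\to1$. For fixed $\beta$, the variable $U_n$ is strictly decreasing in $Y$, so the equal-tailed interval misses whenever $Z>z$. On the set in question, therefore,
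$$R_n(k,\beta)\ge e^k\Pr\{Z>z\}\ge C^{-1}z^{2d-d'-\delta-1}.$$
By (15), this exceeds $k^{-a}$ for large $k$. QED

**Remarks.**

(i) *The rate must be slow.* In model (1a), take independent N$(0,\tau_i^2)$ coordinates with $\tau_i>0$ and $\sum\tau_i^2<\infty$. Let $\psi=\sum a_i\beta_i$ with $0<\sum a_i^2<\infty$, and put $w_i=n\tau_i^2/(1+n\tau_i^2)$. After multiplication by $n$, the posterior variance is $\sum a_i^2w_i$, and the sampling variance of the posterior mean is $\sum a_i^2w_i^2$. The prior mean of the squared bias becomes $\sum a_i^2w_i(1-w_i)$, which tends to 0. So $R_n(k,\cdot)\to1$ in prior probability for the equal-tailed intervals.

(ii) *The theorems do not extend to balls in $\ell_2$.* In (13), take $\xi_i=\pm1$. Consider the credible ball around the posterior mean, randomized on its boundary if necessary. Sign changes preserve the prior and the procedure, and act transitively on the support. The frequentist error probability is therefore constant on the support, and equals $\alpha$ for every $n$. Under the same prior, intervals for a functional satisfying (14) obey Theorem 1.

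(iii) *Finitely many levels suffice.* In model (1a), the choice of $K$ in the proof of Theorem 2 does not depend on the prior. So under (4), nominal coverage cannot hold at all of the levels $e^{-1},\dots,e^{-K}$ on a subset of $A$ with positive mass, where $K$ depends only on $r$.

(iv) *What remains open.* The sum over $k$ is essential in Lemma 2(b), so the argument says nothing about one prescribed level, such as 95%. We also do not know whether the constant $1/(2r)$ in Corollary 2(b) is best possible.
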